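\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm,pifont}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\II}{\mathbbm{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Regret}{\mathsf{Regret}}
\newcommand{\maxvar}{\mathsf{Var}^\star}
\newcommand{\invar}{\mathsf{Var}^\circ}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\rad}{\mathsf{rad}}
\newcommand{\Learn}{\textup{\texttt{Learn}}}
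\newcommand{\Cover}{\textup{\texttt{Cover}}}
\newcommand{\CoverD}{\textup{\texttt{Cover-Doubling}}}
\newcommand{\CoverT}{\textup{\texttt{Cover-Template}}}
\newcommand{\Explore}{\textup{\texttt{Explore}}}
\newcommand{\Collect}{\textup{\texttt{Collect}}}

\title{Variance-Dependent Regret for Latent Markov Decision Processes\\
with No Dependence on the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic reinforcement learning in Latent Markov Decision Processes (LMDPs) whose context is revealed after each episode and whose total reward is at most one.
With $M$ contexts, $S$ states, $A$ actions, transition degree $\Gamma$, horizon $H$ and $K$ episodes, Zhou, Wang and Du proved a regret bound of order $\sqrt{\maxvar M\Gamma SAK}\log H+MS^2A\log^2H$, where $\maxvar$ is the largest variance of a policy's total reward.
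We remove the horizon from this bound.
Our regret is
\[
\wt O\Big(\sqrt{\invar M\Gamma SAK}+M\Gamma SA\cdot\min\{\log H,\ MS^5A^4\}\Big),
\]
where $\wt O$ hides no function of $H$, and $\invar\le\maxvar$ leaves out the variance caused by drawing the context and the initial state.
The result holds against any class of deterministic history-dependent policies.
Horizon-independent algorithms for MDPs abandon an episode in order to explore a poorly sampled pair, which can be expensive when the context is hidden.
We abandon an episode only after its own transitions have ruled out every well-sampled context, and until then we predict one context from the estimates of the others.
We also prove that an algorithm confined to the comparator class can be forced to suffer regret $\wt\Omega(\min\{K,MSA\log H\})$, and we match this when $\Gamma$ is a constant.
\end{abstract}

\section{Introduction}

In a Markov Decision Process (MDP), the observed state determines the law of the next transition.
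In a partially observable MDP it does not, and learning can take exponentially many episodes.
A Latent MDP (LMDP) lies between these models.
At the start of each episode, one of $M$ MDPs is drawn, and its index, the \emph{context}, stays hidden while the agent acts.
General LMDPs are still exponentially hard \citep{kwon21}.
They become learnable with \emph{context in hindsight}, meaning that the context is disclosed when the episode is over.

Normalize the total reward of an episode to be at most $1$.
With context in hindsight, \citet{kwon21} obtained regret $\sqrt{MS^2AHK}$ up to logarithms.
The best bound known to us is the main theorem of \citet{zwd23}:
\begin{align}\label{eq:old}
O\Big(\sqrt{\maxvar M\Gamma SAK}\,\iota_H+MS^2A\,\iota_H^2\Big),\qquad \iota_H=2\ln\frac{2MSAHK}{\delta}.
\end{align}
They also proved a lower bound $\Omega(\sqrt{\maxvar MSAK})$ with $\Gamma=2$.
The horizon enters both terms of \eqref{eq:old}, so for any fixed $K$ the bound is vacuous once $H$ is large enough.

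For MDPs, this last dependence on $H$ was removed in three steps.
\citet{lwy21} gave a horizon-independent sample complexity that is exponential in $S$.
\citet{zjd22} gave regret $\wt O(\sqrt{S^9A^3K})$.
Recently, \citet{zzfd26} gave regret $\wt O(\sqrt{SAK}+S^8A^3)$.
The last algorithm uses the fact that the agent knows when it has reached a poorly sampled state-action pair.
An agent in an LMDP does not know this, because the same pair can be well sampled in one context and poorly sampled in another.

These results leave three questions.
\ding{172} Can the regret in an LMDP be independent of $H$ without enlarging the leading term of \eqref{eq:old}?
\ding{173} Could this follow from a better analysis of the existing algorithms?
\ding{174} Can the variance and the $S^2$ in \eqref{eq:old} be reduced?
We answer the first and third questions positively.
The answer to the second is negative for general policy classes.

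\subsection{Main contributions and technical novelties}

$\bullet$\quad\textbf{Regret independent of the horizon.}
Theorem~\ref{thm:main} gives regret
\[
O\Big(\sqrt{\invar M\Gamma SAK}\,\iota+M^2\Gamma S^6A^5\iota^4\Big),\qquad \iota=3\ln\frac{16MSAK}{\delta}.
\]
A sample size that only doubles needs $\log H$ steps to reach $H$, so an algorithm must sometimes give up an episode and spend it on sampling a single pair.
Suppose that the pair is under-sampled only in a context of weight $\epsilon$.
Giving up every episode that reaches the pair may then cost $1/\epsilon$ in regret per useful episode, which spoils the leading term.

We handle this by using the old estimates of \emph{all} contexts as \emph{templates} for the context being learned.
While some template fits the data of a pair, we use it to predict which near-optimal policy visits the pair most, and we play that policy.
A wrong prediction eliminates half of the templates.
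When no template is left, the pair behaves differently from every context in which it is well sampled.
The agent can detect this \emph{within} an episode, and only then does it give the episode up.

\medskip\noindent
$\bullet$\quad\textbf{A smaller variance and a smaller lower order term.}
The quantity $\invar$ is zero for every mixture of deterministic MDPs, whereas $\maxvar$ can be a constant for such a mixture.
A second version of our algorithm has the same horizon-independent leading term and the lower order term $\wt O(M\Gamma SA\log H)$.
The better of the two versions is therefore never worse than \eqref{eq:old}, up to logarithms that do not involve $H$.

\medskip\noindent
$\bullet$\quad\textbf{A lower bound for proper algorithms.}
The algorithms of \citet{zwd23} are \emph{proper}: they only play policies from the class with which they compete.
Theorem~\ref{thm:lower} gives a class for which every proper algorithm has regret $\wt\Omega(\min\{K,MSA\log H\})$, with $\Gamma=2$.
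Our second version is proper, so its lower order term is tight for constant $\Gamma$.

\section{Related Works}

\paragraph{LMDPs.}
Our setting is that of \citet{kwon21} and \citet{zwd23}.
\citet{lee23} extend hindsight information to general partially observable MDPs, with bounds polynomial in $H$.
\citet{kwon24} study LMDPs without hindsight, where the dependence on $M$ is exponential.

\paragraph{Horizon dependence for MDPs.}
Logarithmic dependence on $H$ was obtained by \citet{wdyk20} and \citet{zjd21}.
We borrow several ideas from the later work that removed it.
Sampling with stationary policies, and comparing with a discounted problem, go back to \citet{lwy21}.
\citet{zjd22} observed that enough initial samples remove $\log H$ from the pigeonhole argument.
Our Lemma~\ref{lem:stationary} is a variant of their approximation, concentration and stability lemmas for stationary policies, and our known edges are their known triples.
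\citet{zzfd26} explore only after a reward-seeking policy meets an unlearned pair.
They reserve time for this by shortening the horizon.
That step is unavailable against an arbitrary policy class, whose members may collect all their reward at the last step.
The new parts of our algorithm are the templates, the test within an episode, and the rule for choosing when to explore.

\paragraph{Variance-dependent regrets and other tools.}
Variance-dependent bounds for MDPs include those of \citet{zb19} and \citet{zzd23}.
Like \citet{wzls24}, we obtain the variance from a Hellinger distance.
Lemma~\ref{lem:chain} is a truncated form of the Hellinger chain rule \citep{jayram09,fhqr24}.
We also use policy elimination \citep{dudik11}, halving \citep{littlestone88}, and the median in a metric space \citep[see][]{hs16}.

\section{Problem Setup}

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, and $\supp(P)$ is the size of the support of $P$.
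The Hellinger distance is $D(P,Q)=\|\sqrt P-\sqrt Q\|_2$.
It is a metric, and $D^2=2-2\sum\sqrt{PQ}\le2$.
For a confidence level $\delta\in(0,1)$, put
\[
d=SA,\qquad \iota=3\ln(16MSAK/\delta),\qquad \beta=2S\iota,\qquad \rad(n)=\sqrt{\beta/n}.
\]
The symbols $O,\Omega$ hide absolute constants.
The symbols $\wt O,\wt\Omega$ also hide powers of $\iota$.

\subsection{Latent Markov Decision Process}

An LMDP has a state set $\cS$ of size $S$, an action set $\cA$ of size $A$, and a horizon $H$.
Context $m\in[M]$ has a weight $w_m>0$, an initial distribution $\nu_m$, deterministic rewards $R_m:\cS\times\cA\to[0,1]$, and time-homogeneous transitions $P_m$.
We call $x=(s,a)$ a \emph{pair} and $z=(m,x)$ a \emph{cell}, and we write $P_z=P_m(\cdot\mid s,a)$.
The transition degree is $\Gamma=\max_z\supp(P_z)$.

In each episode, $m\sim w$ and $s_1\sim\nu_m$ are drawn.
At step $t\in[H]$ the agent chooses $a_t$, and then sees $r_t=R_m(x_t)$ and $s_{t+1}\sim P_{m,x_t}$, where $x_t=(s_t,a_t)$.
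It learns $m$ after step $H$.
Our assumptions are those of \citet{zwd23}: the agent knows $w,\nu,R$ but not $P$, and the total reward $X=\sum_tr_t$ is at most $1$ almost surely under every policy.

\subsection{Performance measure}

A policy is a deterministic map from histories of states, actions and rewards to actions.
It is defined on all such sequences, including those of probability zero.
Its value is $V^\pi=\E^\pi[X]$.
Fix any nonempty class $\Pi$ of policies, and let $\pi^\star\in\Pi$ attain $V^\star=\max_{\pi\in\Pi}V^\pi$.
If $\pi^k$ is played in episode $k$, then
\[
\Regret(K)=\sum_{k=1}^K\big(V^\star-V^{\pi^k}\big).
\]
An algorithm is \emph{proper} if $\pi^k\in\Pi$ for all $k$.
This is no restriction when $\Pi$ contains all policies.

\section{Variance for LMDPs}

\citet{zwd23} use $\maxvar=\max_{\pi\in\Pi}\VV^\pi(X)$, where $\VV$ denotes variance.
Part of this variance comes from $(m,s_1)$, whose law is known.
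We leave that part out.

\begin{definition}
The within-context variance is $\invar=\max_{\pi\in\Pi}\E\big[\VV^\pi(X\mid m,s_1)\big]$.
\end{definition}

By the law of total variance, $\invar\le\maxvar\le1$.

\section{Main Algorithms and Results}

We give one framework with two choices for its sampling routine \Cover.

\begin{theorem}\label{thm:main}
For every LMDP with context in hindsight, every class $\Pi$, every $K\ge1$ and every $\delta\in(0,1)$, Algorithm~\ref{alg:frame} satisfies, with probability at least $1-\delta$,
\[
\Regret(K)\le O\Big(\sqrt{\invar M\Gamma SAK}\,\iota+M\Gamma SA\,\Lambda\,\iota^4\Big).
\]
Here $\Lambda=MS^5A^4$ with \CoverT, so the bound does not depend on $H$.
With \CoverD, we have $\Lambda=\ln(2H)$ and the algorithm is proper.
\end{theorem}

Neither version needs to know $\Gamma$ or $\invar$.
Both values of $\Lambda$ are known in advance, so the agent can take the smaller one.
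By the lower bound of \citet{zwd23}, the leading term is optimal up to logarithms for constant $\Gamma$.
The algorithms search over subsets of $\Pi$, and we make no claim about running time.
The proof is in Appendix~\ref{app:proofs}.

\paragraph{Records and orders.}
A confidence bound valid for all sample sizes up to $KH$ would itself depend on $H$.
We therefore fix each sample size before drawing the sample.
Every cell has a \emph{record} $(N_z,\wh P_z)$, which initially consists of $N_z=1$ and an arbitrary point mass.
Between episodes, the algorithm may \emph{order} $n$ samples of $z$.
The order is \emph{filled} by the next $n$ transitions out of $z$.
If $n>N_z$, the record is then replaced by $n$ and the empirical distribution of these transitions.
Thus $N_z$ never decreases.
A cell has at most one pending order, and pending orders are dropped when the routine or step that placed them ends.
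We put $\rho_z=2\,\supp(\wh P_z)\,\iota/N_z$, so that $\rho_z\le\rad(N_z)^2$.

\paragraph{Caps and stopped trajectories.}
A system of \emph{caps} $U$ gives each cell a nondecreasing function $U_z:[H]\to\{1,2,\dots,\infty\}$.
We identify a constant cap with its value.
In an episode with context $m$, the \emph{overflow time} is
\[
\theta=\min\big\{t\in[H]:\ |\{i\le t:x_i=x_t\}|>U_{m,x_t}(t)\big\},
\]
and $\theta=H+1$ if there is no such $t$.
The \emph{stopped trajectory} is $(m,s_1,\dots,s_\theta)$.
For a given policy it determines
\[
n_x=|\{t<\theta:x_t=x\}|,\qquad X_U=\min\Big\{1,\sum_{t<\theta}r_t\Big\},
\]
and also $x_\theta$ if $\theta\le H$.
Its law under $\pi$ is $\PP^\pi_U$ for the true transitions and $\wh\PP^\pi_U$ for the current records.
For a law $\QQ$ of stopped trajectories, let $\sigma(\QQ)^2=\E_\QQ[\VV_\QQ(X_U\mid m,s_1)]$.
Stopping is only used in computations: real episodes always last $H$ steps.

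\begin{definition}
The records \emph{$\epsilon$-cover} a class $\Pi'$ if, for each $\pi\in\Pi'$, the probability that an episode of $\pi$ visits some pair $x$ more than $N_{m,x}$ times is at most $\epsilon$.
Here $m$ is the random context of that episode.
\end{definition}

\paragraph{Algorithm framework.}
Algorithm~\ref{alg:frame} eliminates policies in phases.
Each phase first makes the records cover the surviving policies.
It then freezes the sample sizes as caps and evaluates the policies on stopped trajectories.
Under these caps only $O(\log K)$ further doublings of a sample size matter, so the evaluation does not depend on $H$.
The run is halted after $K$ episodes, wherever it is.

\begin{algorithm}[ht]
\caption{Policy elimination with caps}\label{alg:frame}
\begin{algorithmic}[1]
\STATE Set $\Pi_1\gets\Pi$.
\FOR{$j=1,\dots,\lceil\log_2K\rceil$}
\STATE Set $\epsilon\gets2^{-j}$. Run $\Cover(\Pi_j,\epsilon)$, and set $U_z\gets N_z$ for all $z$.
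\STATE Run $\Learn(\Pi_j,U,\epsilon)$, and set $\ov\sigma\gets\sqrt\epsilon+\max_{\pi\in\Pi_j}\sigma(\wh\PP^\pi_U)$.
\STATE Run $\Learn(\Pi_j,U,\epsilon^2/(9\ov\sigma^2))$, and set $\wh V^\pi\gets\wh\E^\pi_U[X_U]$ for $\pi\in\Pi_j$.
\STATE Set $\Pi_{j+1}\gets\{\pi\in\Pi_j:\wh V^\pi\ge\max_{\pi'\in\Pi_j}\wh V^{\pi'}-4\epsilon\}$.
\ENDFOR
\STATE Play any surviving policy in the remaining episodes.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Learn(\Pi',U,\gamma)$}\label{alg:learn}
\begin{algorithmic}[1]
\LOOP
\STATE Let $Y=\min\{1,\sum_xn_x\rho_{m,x}\}$, and choose $\pi\in\Pi'$ maximizing $\wh\E^\pi_U[Y]$.
\STATE If $\wh\E^\pi_U[Y]\le\gamma/26$, return.
\STATE Order $2N_z$ samples of every cell $z$ with no pending order. Play $\pi$ for one episode.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Covering by doubling}

$\CoverD(\Pi',\epsilon)$ runs $\Learn(\Pi',U,\epsilon/2)$ with all caps equal to $H$.
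No overflow is possible, and each sample size doubles $O(\ln(2HK))$ times.

\subsection{Covering with templates}

$\CoverT(\Pi',\epsilon)$ runs $\Explore(m)$, given in Algorithm~\ref{alg:explore}, for each context with $w_m>\epsilon/M$ in turn.
Fix such an $m$.
We abbreviate $N_{m,x},\wh P_{m,x},P_{m,x}$ to $N_x,\wh P_x,P_x$, and set
\[
q=\frac{\epsilon}{Mw_m},\qquad\lambda=\frac q{8d},\qquad p=\frac{\lambda}{18000\,d}.
\]
To play a policy for one \emph{$m$-episode} means to repeat it until the revealed context is $m$.
All orders below are for cells of context $m$.

\paragraph{Templates and the reference model.}
At the start of the call, copy all records as $(N^0_{m',x},Q_{m',x})$.
The $M$ distributions $Q_{m',x}$ are the \emph{templates} of the pair $x$.
We keep a list $\cQ_x$ of surviving templates, with multiplicity, which initially holds all of them.
The \emph{center} of a list is a member that minimizes the radius of a closed $D$-ball around it containing more than half of the list.

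Each pair has a \emph{reference} distribution $\ov P_x$.
While $\cQ_x$ is nonempty, $\ov P_x$ is its center and the cap of $x$ is $\infty$.
When $\cQ_x$ becomes empty, we call $x$ \emph{exposed} and store the current value of $N_x$ as $u_x$.
An exposed pair is either \emph{closed}, with the constant cap $u_x$, or \emph{open}, with the cap
\begin{align}\label{eq:cap}
U_{m,x}(t)=u_x+\lceil700g_x/\lambda\rceil\cdot\II[t\ge t_x].
\end{align}
The numbers $g_x$ and $t_x$ are set when $x$ is opened.
For the current caps, let $\ov\PP^\pi$ and $\PP^\pi_m$ be the laws of the stopped trajectory in context $m$ under $\ov P$ and under the true transitions.

\paragraph{Probing with surviving policies.}
For real $T>0$, put
\[
f_x(T)=\max_{\pi\in\Pi'}\ov\E^\pi\min\{1,\beta n_x/T\}.
\]
This function is continuous, nonincreasing, and tends to $0$.
If $f_x(N_x)>p$, the reference predicts that some surviving policy yields a larger sample of $x$.
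We try to obtain that sample with $\Collect(\pi,\eta)$, which repeats the following trial $\lceil8\iota\rceil$ times.
Play $\pi$ for $\ell=\lceil4/\eta\rceil$ $m$-episodes.
For each pair $y$, order as many samples as the sum of $n_y$ over these episodes, if this sum is positive.
Play $\pi$ for $\ell$ more $m$-episodes, and drop the unfilled orders.

\paragraph{Jumping with stationary policies.}
Let $n_0=\lceil16S^2\iota\rceil$.
An \emph{edge} $(z,s')$ is \emph{known} once the completed episodes of the whole run contain $n_0$ transitions from $z$ to $s'$.
If the $n_0$-th of these was the $n$-th transition out of $z$, its estimate is $\wt P_z(s')=n_0/n$.
Unknown edges have the estimate $0$.

For $\mu:\cS\to\cA$, let $\wt L^\mu$ be the matrix with zero row sums and off-diagonal entries $\wt L^\mu_{s,s'}=-\wt P_{m,(s,\mu(s))}(s')$.
For a pair $x=(s,a)$ and an integer $h\ge1$, define
\begin{align}\label{eq:G}
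\wt G_x=\max_{\mu:\,\mu(s)=a}h\big[(I+h\wt L^\mu)^{-1}\big]_{s,s},\qquad g_x=\lceil\wt G_x/30\rceil,
\end{align}
and let $\mu_x$ be a maximizer.
The number $g_x$ estimates how often $x$ can be visited in $h$ steps.

Given $\pi\in\Pi'$, the \emph{switching policy} $\pi^\dagger$ follows $\pi$ and computes $\theta$ from the caps of context $m$, whatever the true context is.
Suppose that $\theta\le H$ and that $x=x_\theta$ is closed.
The episode then contains exactly $u_x$ earlier transitions out of $x$.
Let $F_x$ be their empirical distribution.
If
\begin{align}\label{eq:test}
D(F_x,Q_{m',x})>2\,\rad(u_x)\qquad\text{for all }m'\in[M],
\end{align}
then $\pi^\dagger$ follows $\mu_x$ from step $\theta$ on.
In all other cases it follows $\pi$ to the end.

To leave $\mu_x$ as much time as possible, we look for the earliest likely overflow.
For $t\in[H]$, let
\[
\cB_t=\{\text{the stopped trajectory uses an unknown edge}\}\cup\{\theta\le t\text{ and }x_\theta\text{ is closed}\}.
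\]

\begin{algorithm}[ht]
\caption{$\Explore(m)$}\label{alg:explore}
\begin{algorithmic}[1]
\LOOP
\STATE \textbf{Refresh.} If an edge of context $m$ became known in the previous pass, close all open pairs.
\FOR{each $x$ with $D(\ov P_x,\wh P_x)>12\,\rad(N_x)$}
\STATE Delete from $\cQ_x$ every $Q$ with $D(Q,\wh P_x)>4\,\rad(N_x)$.
\STATE If this emptied $\cQ_x$, declare $x$ exposed and closed, and set $u_x\gets N_x$.
\STATE Replace $\ov P_x$ by the center of $\cQ_x$, or by $\wh P_x$ if $\cQ_x$ is empty.
\ENDFOR
\IF{$f_x(N_x)>p$ for some $x$}
\STATE \textbf{Probe.} Take such an $x$, a number $T$ with $f_x(T)=p$, and $\pi\in\Pi'$ attaining $f_x(T)$.
\STATE Run $\Collect(\pi,p/(4\beta))$. If still $N_x<T$, run $\Collect(\pi,p/(18000\beta d))$.
\ELSIF{$\max_{\pi\in\Pi'}\ov\PP^\pi(\cB_t)\ge\lambda$ for some $t\in[H]$}
\STATE \textbf{Jump.} Take the least such $t$ and a maximizer $\pi$.
\STATE For each closed $x$, compute $\mu_x,g_x$ by \eqref{eq:G} with $h=H-t+1$, and order $g_x$ samples.
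\STATE Play $\pi^\dagger$ until an order is filled or an edge of context $m$ becomes known.
\STATE Open every $x$ whose order was filled, with $t_x\gets t$.
\ELSE
\STATE Return.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

By a \emph{refresh} we mean Lines 2--7.
Jumps are the only steps that can play a policy outside $\Pi$.

\section{Regret Lower Bound}\label{sec:lower}

We now show that a horizon-independent algorithm must sometimes leave the class $\Pi$.
A history-dependent policy can test a transition probability digit by digit, and give up at the first digit that it has guessed wrongly.
A proper learner then discovers only a constant number of digits per episode.
The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $S,A\ge4$, $M,K\ge1$ and $H\ge(64SAK)^{67}$.
There is a class $\Pi$ such that, for every proper algorithm, possibly randomized, some LMDP with $\Gamma=2$ has
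\[
\E[\Regret(K)]\ge\Omega\Big(\min\Big\{K,\ \frac{MSA\ln H}{\ln(SAK)}\Big\}\Big).
\]
\end{theorem}

We note two consequences.
\ding{172} No analysis of the algorithms of \citet{zwd23} can remove $H$ from \eqref{eq:old} for all classes $\Pi$.
\ding{173} When $K$ is of order $MSA\ln H$, the lower bound is $\wt\Omega(K)$, while the leading term of Theorem~\ref{thm:main} is $\wt O(K/\sqrt{\ln H})$.
So for constant $\Gamma$, the lower order term of \CoverD\ is optimal among proper algorithms, up to powers of $\iota$.

\subsection{Hard instance construction}

Put $b=64SAK$, $C=(S-2)(A-2)$, and $J=\min\{16K,\lfloor(\log_bH-3)/4\rfloor\}$.
Then $J\ge16$.

\paragraph{States and rewards.}
The contexts have equal weights.
There is a start state, an absorbing sink, and a ring of $S-2$ states.
In context $m$, any action at the start state pays $m/(2M)$ and leads to a fixed ring state.
On the ring, the action \texttt{finish} pays $1/2$ and leads to the sink.
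All other rewards are zero.

\paragraph{Transitions.}
The action \texttt{next} moves one position along the ring.
Each of the other $C$ pairs $x$ on the ring moves one position with probability $\phi^J_{m,x}(\xi)$, and otherwise stays in place.
Here $\xi\in\{0,1\}^{M\times C\times J}$ is the unknown parameter, and
\[
\phi^j_{m,x}(\xi)=\frac12+\sum_{i=1}^j\xi_{m,x,i}\,b^{-2i}.
\]

\paragraph{Policies.}
The class contains one policy $\pi_{\xi'}$ for each parameter $\xi'$.
It reads $m$ from the first reward.
It then runs the \emph{checks} $(j,x)$, for $j\in[J]$ and the $C$ pairs $x$, in lexicographic order.
Check $(j,x)$ samples $x$ exactly $b^{4j+1}$ times, using \texttt{next} to reach its state.
It passes if the frequency of moves differs from $\phi^j_{m,x}(\xi')$ by less than $b^{-2j}/2$.
After a failed check the policy plays \texttt{next} to the end.
If all checks pass, it plays \texttt{finish}.
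This takes at most $2+2S^2A\,b^{4J+1}\le b^{4J+3}\le H$ steps.

\section{Conclusion}

LMDPs with context in hindsight admit a regret bound that does not depend on the horizon and has the leading term $\wt O(\sqrt{\invar M\Gamma SAK})$.
For proper algorithms and general policy classes, $\log H$ can be moved to the lower order term but cannot be removed.
We have not addressed the factor $\sqrt\Gamma$ in the leading term.
Our horizon-independent lower order term is a large polynomial, and we do not know whether it can be reduced to $\wt O(M\Gamma SA)$.

\appendix

\section{Technical lemmas}

\begin{lemma}\label{lem:mart}
Let $Z_k\in[0,1]$ be adapted to a filtration $(\mathcal F_k)$.
With probability at least $1-e^{-\iota}$, every $n$ satisfies
$\sum_{k\le n}\E[Z_k\mid\mathcal F_{k-1}]\le2\sum_{k\le n}Z_k+2\iota$.
\end{lemma}

\begin{proof}
Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_{k\le n}(\frac12\E[Z_k\mid\mathcal F_{k-1}]-Z_k)$ is a supermartingale.
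Apply Ville's inequality.
\end{proof}

\begin{lemma}\label{lem:emp}
(a) If $Z$ is binomial, each of the events $\pm(\sqrt Z-\sqrt{\E Z})\ge\sqrt\iota$ has probability at most $e^{-\iota}$.

(b) Let $F$ be the empirical distribution of $n$ independent draws from a distribution $P$ on $\cS$.
With probability at least $1-4Se^{-\iota}$, we have $D(F,P)^2\le2\,\supp(F)\,\iota/n\le\rad(n)^2$.
\end{lemma}

\begin{proof}
Part (a) follows from the Chernoff bound, because the relative entropy between Bernoulli laws with means $u$ and $v$ is at least $(\sqrt u-\sqrt v)^2$.

By (a), all coordinates satisfy $(\sqrt{F(s)}-\sqrt{P(s)})^2\le\iota/n$, except with probability $2Se^{-\iota}$.
If a nonempty set $W$ has $P(\cS\setminus W)>|W|\iota/n$, then all draws fall in $W$ with probability at most $e^{-|W|\iota}$.
The sum over $W$ is at most $\sum_{i\ge1}(Se^{-\iota})^i\le2Se^{-\iota}$.
Outside these events, the support of $F$ and its complement each contribute at most $\supp(F)\iota/n$ to $D^2$.
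\end{proof}

\begin{lemma}\label{lem:change}
Let $\PP,\QQ$ be laws on a finite set, and let $D=D(\PP,\QQ)$.

(a) If $0\le f\le1$, then $|\sqrt{\E_\PP f}-\sqrt{\E_\QQ f}|\le D$.

(b) If they are laws of stopped trajectories for the same policy and caps, with the same law of $(m,s_1)$, then
\[
|\sigma(\PP)-\sigma(\QQ)|\le D,\qquad|\E_\PP X_U-\E_\QQ X_U|\le2\sigma(\PP)D+D^2.
\]
\end{lemma}

\begin{proof}
Part (a) is the triangle inequality for the vectors $\sqrt{f\PP}$ and $\sqrt{f\QQ}$.
For (b), note that $\sigma(\PP)^2$ is the minimum of $\E_\PP(X_U-g)^2$ over functions $g(m,s_1)\in[0,1]$.
The first claim thus follows from (a).
Let $g$ be the minimizer for $\PP$.
Since $\E_\PP g=\E_\QQ g$, Cauchy--Schwarz and (a) give
\[
|\E_\PP X_U-\E_\QQ X_U|=\Big|\sum(\sqrt\PP-\sqrt\QQ)(\sqrt\PP+\sqrt\QQ)(X_U-g)\Big|\le D\big(2\sigma(\PP)+D\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:chain}
Fix a policy, caps, and a law of $(m,s_1)$.
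Let $\PP,\QQ$ be the laws of the stopped trajectory under two arbitrary transition models $P,Q$, and put $e_z=D(P_z,Q_z)^2$.
Then
\[
D(\PP,\QQ)^2\le26\,\E_\PP\min\Big\{1,\sum_xn_xe_{m,x}\Big\}.
\]
\end{lemma}

\begin{proof}
Call the expectation $y$, and write $e_t=e_{m,x_t}$.
Cut the trajectory just before the first transition that would make the running sum of the $e_t$ exceed $1$.
Let $\mathcal C$ be the event that a cut occurs.
Let $W\le1$ be the sum over the retained transitions.
Let $\PP',\QQ'$ be the laws of the cut trajectory, and $D'=D(\PP',\QQ')$.

At each retained transition, $\sqrt{P_zQ_z}/(1-e_z/2)$ is a probability vector.
Hence $\sqrt{\PP'\QQ'}/\prod_t(1-e_t/2)$ sums to one over the cut trajectories.
Also $\prod_t(1-e_t/2)\ge1-W/2\ge1/(1+W)$.
Therefore
\[
\frac{D'^2}2=1-\sum\sqrt{\PP'\QQ'}\le\sum\sqrt{\PP'\QQ'}\,W\le\E_{\PP'}W+D'\sqrt{\E_{\PP'}W^2}\le y+D'\sqrt y,
\]
so $D'\le3\sqrt y$.
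The cut trajectory determines $\mathcal C$, and $\PP(\mathcal C)\le y$.
Thus $\QQ(\mathcal C)\le16y$ by Lemma~\ref{lem:change}(a).
Outside $\mathcal C$ the cut does nothing, so $D(\PP,\QQ)^2\le D'^2+\PP(\mathcal C)+\QQ(\mathcal C)\le26y$.
\end{proof}

\begin{lemma}[Matrix-forest theorem, see \citealp{ca02}]\label{lem:forest}
Let $L$ have zero row sums and off-diagonal entries $-\omega_{s,s'}\le0$.
Give each spanning rooted forest, with arcs directed toward the roots, the product of its arc weights $\omega$.
Then $I+L$ is invertible, and $[(I+L)^{-1}]_{s,s}$ is the total weight of the forests in which $s$ is a root, divided by the total weight of all forests.
\end{lemma}

\section{Skipped proofs}\label{app:proofs}

\subsection{Good events}

Conditionally on the past, the successive transitions out of a cell $z$ can be realized as an initial segment of an i.i.d.\ sequence with law $P_z$.
We apply Lemma~\ref{lem:emp} to such sequences, always with a length fixed beforehand.
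Within $\Explore(m)$, we write $e_x=D(\ov P_x,P_x)^2$.

\begin{lemma}\label{lem:collect}
Before a call $\Collect(\pi,\eta)$, fix a pair $y$ and a number $T$ with $\E^\pi_m\min\{1,n_y/T\}\ge\eta$.
The call ends with $N_y<T$ with probability at most $e^{-\iota}$.
\end{lemma}

\begin{proof}
We may let the call continue beyond episode $K$.
In one trial, let $Z$ and $Z'$ be the sums of $n_y$ over the two halves.
They are i.i.d.
The sum of $\min\{1,n_y/T\}$ over one half has some mean $v\ge4$ and variance at most $v$.
By Chebyshev's inequality it is below $1$ with probability at most $v/(v-1)^2<1/2$.
So $\PP(Z\ge T)\ge1/2$, and by symmetry $\PP(Z'\ge Z\ge T)\ge1/8$.
On this event an order of size at least $T$ is filled.
All trials fail with probability at most $(7/8)^{8\iota}\le e^{-\iota}$.
\end{proof}

\begin{definition}[Good events]
We define four events, which concern the first $K$ episodes.
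\begin{itemize}
\item[$\Omega_1$:] Every record satisfies $D(\wh P_z,P_z)^2\le\rho_z$.
\item[$\Omega_2$:] Every known edge satisfies $e^{-1/S}\le\wt P_z(s')/P_z(s')\le e^{1/S}$.
\item[$\Omega_3$:] The failure in Lemma~\ref{lem:collect} does not occur for the following targets, whenever they meet its hypothesis.
For the first call of a probe, the target is the probe's own $(x,T)$.
For the second call, it is $(y,170\beta/e_y)$, where $y$ is the first pair maximizing $\E^\pi_m\min\{1,n_ye_y\}$.
\item[$\Omega_4$:] The conclusion of Lemma~\ref{lem:mart} holds for the realized values of $Y$ in each call of \Learn.
In each call of $\Explore(m)$, it holds for the indicators that the context is $m$, and for the indicators that the episode is useful.
\end{itemize}
An episode is \emph{useful} if it belongs to a jump, has context $m$, and fills an order or uses an unknown edge.
\end{definition}

\begin{lemma}\label{lem:good}
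All four events hold with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
The initial records satisfy $\Omega_1$ because $\rho_z\ge2$.
At most one order per cell begins in each episode.
By Lemma~\ref{lem:emp}(b), $\Omega_1$ fails with probability at most $4MS^2AKe^{-\iota}$.

For $\Omega_2$, let $v=P_z(s')>0$ and $\kappa=e^{1/S}$.
If the estimate exceeds $\kappa v$, then $s'$ occurs at least $n_0$ times in the first $\lfloor n_0/(\kappa v)\rfloor$ draws, where its mean count is at most $n_0/\kappa$.
If the estimate is below $v/\kappa$, then $s'$ occurs at most $n_0-1$ times in the first $\lfloor\kappa n_0/v\rfloor$ draws, where its mean count is at least $\kappa n_0-1$.
Both $\sqrt{n_0}-\sqrt{n_0/\kappa}$ and $\sqrt{\kappa n_0-1}-\sqrt{n_0-1}$ are at least $\sqrt{n_0}/(4S)\ge\sqrt\iota$.
By Lemma~\ref{lem:emp}(a), $\Omega_2$ fails with probability at most $2MS^2Ae^{-\iota}$.

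The targets in $\Omega_3$ are determined by the true model and the past.
Each episode begins at most one call of \Collect, and at most one call of \Learn\ or \Explore.
So $\Omega_3\cap\Omega_4$ fails with probability at most $3Ke^{-\iota}$.
The total is at most $9MS^2AKe^{-\iota}\le\delta$.
\end{proof}

Until the end of Appendix~\ref{app:main}, we fix a run on which the good events hold.
Probabilities refer to one fresh episode, given the past.
Bounds on numbers of episodes also apply to a call that is interrupted at episode $K$.

\subsection{Analysis of Algorithm~\ref{alg:learn}}

\begin{lemma}\label{lem:learn}
Suppose that $\Learn(\Pi',U,\gamma)$ starts with constant caps $U_z\le BN_z$, where $B\ge1$.
It uses $O(M\Gamma SA\,\iota\ln(2BK)/\gamma)$ episodes.
On return, every $\pi\in\Pi'$ satisfies $D(\PP^\pi_U,\wh\PP^\pi_U)^2\le\gamma$ and $\E^\pi_U[Y]\le2\gamma$.
\end{lemma}

\begin{proof}
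By $\Omega_1$ and Lemma~\ref{lem:chain}, applied in both directions,
\[
D(\PP^\pi_U,\wh\PP^\pi_U)^2\le26\min\big\{\E^\pi_U[Y],\ \wh\E^\pi_U[Y]\big\}.
\]
Together with Lemma~\ref{lem:change}(a), this gives both claims on return.
It also gives $\wh\E^\pi_U[Y]\le(1+\sqrt{26})^2\,\E^\pi_U[Y]$.
So every policy played has $\E^\pi_U[Y]\ge\gamma/1000$.

In each episode, $Y\le2\Gamma\iota\sum_x\min\{1,n_x/N_{m,x}\}$.
Fix $z=(m,x)$, and sum $\min\{1,n_x/N_z\}$ over the episodes with context $m$.
During one order, the episodes that do not fill it contribute less than $2$, and the episode that fills it contributes at most $1$.
Each filled order doubles $N_z$, so at most $\log_2(2BK)$ orders are placed while $N_z<KU_z$.
Afterwards each term is at most $1/K$, because $n_x\le U_z$.
The realized values of $Y$ therefore sum to at most $2\Gamma\iota MSA(3\log_2(2BK)+1)$.
Now apply $\Omega_4$.
\end{proof}

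\subsection{Analysis of Algorithm~\ref{alg:explore}}

Fix a call $\Explore(m)$.
Since $\epsilon\ge1/(2K)$, we have $1/(16dMK)\le\lambda\le1$.

\subsubsection{The reference model}

\begin{lemma}\label{lem:ref}
(a) After each refresh, $e_x\le169\beta/N_x$ for all $x$.

(b) The reference of a pair is replaced at most $1+\log_2M$ times up to and including its exposure.

(c) If $x$ is exposed, then $D(P_x,Q_{m',x})>3\,\rad(u_x)$ for all $m'$.

(d) At the start of a jump, and on return, every $\pi\in\Pi'$ and every event $\cB$ of the stopped trajectory satisfy
\[
\ov\PP^\pi(\cB)\ge\lambda\ \Rightarrow\ \PP^\pi_m(\cB)\ge\lambda/4,
\qquad
\ov\PP^\pi(\cB)\le\lambda\ \Rightarrow\ \PP^\pi_m(\cB)\le9\lambda/4.
\]
\end{lemma}

\begin{proof}
Write $r=\rad(N_x)$.

(a) A reference that is kept lies within $12r$ of $\wh P_x$, and a new one lies within $4r$.
By $\Omega_1$, it lies within $13r$ of $P_x$.

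(b) Suppose that more than half of $\cQ_x$ lies within $4r$ of $\wh P_x$.
A ball of radius $8r$ around any of these members contains all of them.
So the ball of radius $8r$ around the center also contains more than half of the list.
The two majorities intersect, which puts the center within $12r$ of $\wh P_x$.
Hence at most half of the list survives a replacement.

(c) Each template was deleted at some sample size $N\le u_x$.
By $\Omega_1$, its distance from $P_x$ exceeds $3\,\rad(N)\ge3\,\rad(u_x)$.

(d) At these times $f_x(N_x)\le p$ for all $x$.
By (a) and Lemma~\ref{lem:chain}, $D(\ov\PP^\pi,\PP^\pi_m)^2\le26\cdot169\,dp\le\lambda/4$.
Apply Lemma~\ref{lem:change}(a).
\end{proof}

\begin{lemma}\label{lem:probe}
If a probe makes its second call of \Collect, then the next refresh replaces a reference.
\end{lemma}

\begin{proof}
Suppose that $D(\ov\PP^\pi,\PP^\pi_m)^2\le p/4$.
Lemma~\ref{lem:change}(a) gives $\E^\pi_m\min\{1,\beta n_x/T\}\ge p/4$, and hence $\E^\pi_m\min\{1,n_x/T\}\ge p/(4\beta)$.
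By $\Omega_3$, the first call then ends with $N_x\ge T$.

So a second call implies $D(\ov\PP^\pi,\PP^\pi_m)^2>p/4$.
By Lemma~\ref{lem:chain}, the pair $y$ in $\Omega_3$ has $\E^\pi_m\min\{1,n_ye_y\}>p/(104d)$.
For $T'=170\beta/e_y$, this gives
\[
\E^\pi_m\min\{1,n_y/T'\}\ge\frac p{104\cdot170\,\beta d}\ge\frac p{18000\,\beta d}.
\]
By $\Omega_3$, the second call ends with $e_y\ge170\beta/N_y$.
By Lemma~\ref{lem:ref}(a), the next refresh cannot keep $\ov P_y$.
\end{proof}

\subsubsection{Stationary policies and the switch}

Let $P^{\mathrm{kn}}$ be the true transition model of context $m$, with each transition along an unknown edge redirected to the state that it starts from.

\begin{lemma}\label{lem:stationary}
Let $\mu_x,g_x$ be given by \eqref{eq:G}, with $x=(s,a)$.
The following hold under $P^{\mathrm{kn}}$.

(a) From any state, any policy visits $x$ at most $700g_x$ times in expectation during $h$ steps.

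(b) From $s$, the policy $\mu_x$ visits $x$ at least $g_x$ times during $h$ steps with probability at least $1/8$.
\end{lemma}

\begin{proof}
Let $P^\mu$ be the transition matrix of a stationary policy $\mu$ under $P^{\mathrm{kn}}$.
Put $\alpha=h/(h+1)$, so that $1/e\le\alpha^h\le1/2$.
For $\mu(s)=a$, the discounted number of visits to $x$ from $s$ is
\[
G^\mu=\sum_{i\ge1}\alpha^i\big[(P^\mu)^{i-1}\big]_{s,s}=h\big[(I+h(I-P^\mu))^{-1}\big]_{s,s}.
\]
By $\Omega_2$, the off-diagonal entries of $I-P^\mu$ and $\wt L^\mu$ agree up to factors $e^{\pm1/S}$.
A forest has fewer than $S$ arcs.
By Lemma~\ref{lem:forest}, $G^\mu$ is therefore within a factor $e^2$ of the expression maximized in \eqref{eq:G}.

(a) The discounted problem with reward $\II[x_t=x]$ has a stationary deterministic optimal policy.
Its value is largest at $s$, where it equals $\max_\mu G^\mu$.
So the expected number of visits in $h$ steps is at most $e\max_\mu G^\mu\le e^3\wt G_x\le700g_x$.

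(b) Let $Z$ be the number of visits.
By the strong Markov property, any block of at most $h$ steps contains at most $\E Z$ visits in expectation, whatever its first state is.
Splitting time into blocks gives $G^{\mu_x}\le\sum_{i\ge0}\alpha^{ih}\,\E Z\le2\,\E Z$.
Thus $\E Z/2\ge\wt G_x/(4e^2)\ge\wt G_x/30$.
Counting ordered pairs of visits gives $\E Z^2\le2(\E Z)^2$.
By the Paley--Zygmund inequality, $Z\ge\E Z/2$ with probability at least $1/8$.
Since $Z$ is an integer, $Z\ge g_x$ on this event.
\end{proof}

The next lemma shows that a switch is rare when averaged over all contexts, yet occurs often enough in context $m$.

\begin{lemma}\label{lem:switch}
Suppose that the records $2\epsilon$-cover $\Pi'$ at the start of the call.
In every jump, $V^{\pi^\dagger}\ge V^\pi-3\epsilon$, and each episode is useful with probability at least $w_m\lambda/40$.
\end{lemma}

\begin{proof}
Call an episode of context $m'$ \emph{atypical} if it overflows at a closed pair $x$ and $D(F_x,P_{m',x})>\rad(u_x)$.
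By Lemma~\ref{lem:emp}(b), in each context this has probability at most
\[
4Sde^{-\iota}\le\frac1{1024\,MdK}\le\min\{\epsilon,\lambda/64\}.
\]

Couple $\pi$ and $\pi^\dagger$ until the switch.
Suppose that a typical episode of context $m'$ switches at $x$.
If $N^0_{m',x}\ge u_x$, then $\Omega_1$ gives $D(Q_{m',x},P_{m',x})\le\rad(u_x)$, which contradicts \eqref{eq:test}.
So $N^0_{m',x}<u_x$, and $\pi$ has visited $x$ more than $N^0_{m',x}$ times.
By the covering assumption, this has probability at most $2\epsilon$.
A switch therefore has probability at most $3\epsilon$, which proves the first claim.

Now condition on context $m$.
By Lemma~\ref{lem:ref}(d), the stopped trajectory is typical and lies in $\cB_t$ with probability at least $\lambda/4-\lambda/64$.
If such a trajectory uses an unknown edge, the episode is useful.
Otherwise $\theta\le t$ and $x=x_\theta$ is closed.
By Lemma~\ref{lem:ref}(c), the test \eqref{eq:test} passes, so $\mu_x$ is run from the state of $x$ for at least $h$ steps.
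The true process can be coupled with $P^{\mathrm{kn}}$ until it uses an unknown edge.
By Lemma~\ref{lem:stationary}(b), with probability at least $1/8$ it uses such an edge or visits $x$ at least $g_x$ times.
In both cases the episode is useful.
Finally, $(1/4-1/64)/8\ge1/40$.
\end{proof}

\subsubsection{Correctness}

\begin{lemma}\label{lem:correct}
When $\Explore(m)$ returns, the following holds for every $\pi\in\Pi'$.
In context $m$, the probability that $\pi$ visits some pair $x$ more than $N_x$ times is at most $q$.
\end{lemma}

\begin{proof}
Use the final caps and the final set of known edges.
The event in question is contained in the union of the following events:
\begin{itemize}
\item[(i)] $n_x>N_x$ for some $x$;
\item[(ii)] $\cB_H$;
\item[(iii)] for an open pair $x$, we have $x_\theta=x$ and $\theta<t_x$;
\item[(iv)] for an open pair $x$, we have $x_\theta=x$ and $t_x\le\theta\le H$, and the stopped trajectory uses only known edges.
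\end{itemize}
Under $\ov\PP^\pi$, event (i) has probability at most $\sum_xf_x(N_x)\le dp\le\lambda$, and event (ii) has probability less than $\lambda$.
By Lemma~\ref{lem:ref}(d), each has true probability at most $9\lambda/4$.

Fix an open pair $x$, and consider the jump that last opened it.
No edge of context $m$ has become known since the start of that jump, because $x$ would otherwise have been closed.
In particular, every pair that was open at that time still has the same cap.

For (iii), let $\theta'$ be the overflow time under the caps at the start of that jump.
The cap of $x$ was then $u_x$, which is also its final cap before $t_x$.
So $\theta'\le\theta<t_x$ on event (iii).
Suppose that $x_{\theta'}$ was open at the start of the jump.
Its cap is unchanged, so $\theta\le\theta'$.
Then $x_{\theta'}=x$, which is impossible because $x$ was closed.
Hence $x_{\theta'}$ was closed, and (iii) is contained in the event $\cB_{t_x-1}$ of that jump.
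If $t_x=1$, then (iii) is empty.
By the minimality of $t_x$ and Lemma~\ref{lem:ref}(d), its probability is at most $9\lambda/4$.

On event (iv), there are at most $u_x$ visits to $x$ before $t_x$.
By \eqref{eq:cap}, there are more than $700g_x/\lambda$ visits in the $h=H-t_x+1$ steps from $t_x$ on.
A trajectory along known edges is at least as likely under $P^{\mathrm{kn}}$ as under the true model.
By Lemma~\ref{lem:stationary}(a) and Markov's inequality, (iv) has probability at most $\lambda$.

The total is at most $9\lambda/2+13d\lambda/4\le8d\lambda=q$.
\end{proof}

\subsubsection{The number of episodes}

\begin{lemma}\label{lem:count}
Under the hypothesis of Lemma~\ref{lem:switch}, $\Explore(m)$ uses $O(M\Gamma S^6A^5\iota^3/\epsilon)$ episodes.
\end{lemma}

\begin{proof}
A \emph{change} is a refresh that finds a newly known edge, an opening of a pair, or a replacement of a reference.

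\emph{Changes.}
Context $m$ has at most $\Gamma d$ edges of positive probability, so there are at most $\Gamma d$ changes of the first kind.
Only these close an open pair, so there are at most $d(\Gamma d+1)$ openings.
Lemma~\ref{lem:ref}(b) bounds the number of replacements up to exposure by $O(d\iota)$.

Consider an exposed pair $x$.
If its reference is set at sample size $N$ and next replaced at size $N'$, then $\Omega_1$ gives $12\,\rad(N')<\rad(N)+\rad(N')$.
So $N'>121N$.
Split time into intervals that begin at the exposure of $x$ and at each opening of $x$.
Let $N^*$ be the value of $N_x$ at the beginning of an interval.
Then $N^*\ge u_x$, and $N^*\ge g_x$ if the interval begins with an opening.
So the cap of $x$ is at most $702N^*/\lambda$ throughout the interval.
If a jump fills an order for $x$, it opens $x$ and begins the next interval.
Within the interval, $N_x$ therefore grows only through \Collect, whose orders are at most $K$ times the cap.
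Thus $N^*\le N_x\le702KN^*/\lambda$, and the interval contains $O(\iota)$ replacements of $\ov P_x$.
Altogether there are $O(\Gamma d^2\iota)$ changes.

\emph{Probes.}
Between consecutive changes, the functions $f_x$ are fixed.
A probe of $x$ that ends after one call leaves $f_x(N_x)\le p$, so $x$ is not probed again before the next change.
By Lemma~\ref{lem:probe}, a probe with two calls is followed by a change.
So between changes there are at most $d+1$ first calls and one second call.
A call $\Collect(\pi,\eta)$ takes $O(\iota/\eta)$ $m$-episodes.
The number of $m$-episodes in all probes is therefore
\[
O(\Gamma d^2\iota)\cdot O(d\iota\beta/p)=O(\Gamma d^5S\iota^3/q).
\]

\emph{Jumps.}
A useful episode that fills an order causes an opening.
Each edge is used in at most $n_0$ episodes while it is unknown.
So there are $O(\Gamma d^2+n_0\Gamma d)$ useful episodes.
By Lemma~\ref{lem:switch} and $\Omega_4$, the number of episodes in jumps is
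\[
O\Big(\frac{\Gamma d^2+n_0\Gamma d}{w_m\lambda}\Big)\le O\Big(\frac{\Gamma d^3S\iota}{w_mq}\Big).
\]

It remains to count the episodes of all contexts in probes.
For this we apply Lemma~\ref{lem:mart} once more per call, to the indicators that the episode belongs to a probe and has context $m$.
We include these events in $\Omega_4$.
They add $Ke^{-\iota}$ to the bound in Lemma~\ref{lem:good}, which remains below $10MS^2AKe^{-\iota}\le\delta$.
The probes then take $O(\Gamma d^5S\iota^3/(w_mq))$ episodes.
Since $w_mq=\epsilon/M$ and $d=SA$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:cover}
Suppose that the records $2\epsilon$-cover $\Pi'$.
Either version of $\Cover(\Pi',\epsilon)$ uses $O(M\Gamma SA\Lambda\iota^3/\epsilon)$ episodes, and plays only policies of value at least $\min_{\pi\in\Pi'}V^\pi-3\epsilon$.
On return, the records $\epsilon$-cover $\Pi'$.
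\end{lemma}

\begin{proof}
For \CoverD, apply Lemma~\ref{lem:learn} with $B=H$ and $\gamma=\epsilon/2$.
There is no overflow, and $Y=1$ whenever some $n_x$ exceeds $N_{m,x}$.
So $\E^\pi_U[Y]\le\epsilon$ gives the covering property.

For \CoverT, recall that sample sizes never decrease.
Hence the hypothesis of Lemma~\ref{lem:switch} holds in every call of \Explore, and the conclusion of Lemma~\ref{lem:correct} persists.
An explored context contributes at most $w_mq=\epsilon/M$ to the probability in the definition of covering.
A skipped context contributes at most $w_m\le\epsilon/M$.
The other claims follow from Lemma~\ref{lem:switch} and from Lemma~\ref{lem:count}, summed over the contexts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show by induction that, at the start of phase $j$ and with $\epsilon=2^{-j}$,
\[
\pi^\star\in\Pi_j,\qquad V^\star-V^\pi\le16\epsilon\ \text{ for all }\pi\in\Pi_j,\qquad\text{and the records $2\epsilon$-cover }\Pi_j.
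\]
This is trivial for $j=1$.
Assume it for $j$.
By Lemma~\ref{lem:cover}, after \Cover\ every $\pi\in\Pi_j$ overflows the caps $U$ with probability at most $\epsilon$.
Since $X=X_U$ when there is no overflow,
\begin{align}\label{eq:trunc}
|V^\pi-\E^\pi_U[X_U]|\le\epsilon,\qquad\sigma(\PP^\pi_U)\le\sqrt{\invar}+\sqrt\epsilon.
\end{align}
After the first call of \Learn, Lemmas~\ref{lem:learn} and~\ref{lem:change}(b) give
\begin{align}\label{eq:sigma}
\max_{\pi\in\Pi_j}\sigma(\PP^\pi_U)\le\ov\sigma\le\sqrt{\invar}+3\sqrt\epsilon.
\end{align}
After the second call, the same lemmas and $\ov\sigma^2\ge\epsilon$ give
\[
|\wh V^\pi-\E^\pi_U[X_U]|\le2\ov\sigma\cdot\frac\epsilon{3\ov\sigma}+\frac{\epsilon^2}{9\ov\sigma^2}\le\epsilon.
\]
With \eqref{eq:trunc}, we get $|\wh V^\pi-V^\pi|\le2\epsilon$ on $\Pi_j$.
So $\pi^\star$ survives, and every survivor has $V^\star-V^\pi\le8\epsilon$.
The records still $\epsilon$-cover $\Pi_{j+1}$.
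This completes the induction.

Put $c_1=\invar M\Gamma SA\iota^2$ and $c_2=M\Gamma SA\Lambda\iota^3$.
Both calls of \Learn\ in a phase start with $U_z\le N_z$, so Lemma~\ref{lem:learn} applies with $B=1$.
By \eqref{eq:sigma} and Lemma~\ref{lem:cover}, phase $j$ has $O(c_1/\epsilon^2+c_2/\epsilon)$ episodes.
It also has at most $K$ episodes, and each has regret at most $19\epsilon$.
An episode after the last phase has regret at most $8/K$.
Hence
\[
\Regret(K)\le8+\sum_{j=1}^{\lceil\log_2K\rceil}O\big(\min\{2^{-j}K,\ 2^jc_1\}+c_2\big)\le O\big(\sqrt{c_1K}+c_2\iota\big).
\]
This is the claimed bound, and the good events have probability at least $1-\delta$.
With \CoverD, every policy played belongs to some $\Pi_j\subseteq\Pi$.
\end{proof}

\subsection{Proof of the regret lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $\xi$ uniformly.
We compare the real interaction with an ideal one, obtained in two steps.
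In $K$ episodes, a proper algorithm runs at most $KCJ\le b^2/256$ checks.

First, let the draws in check $(j,x)$ have mean $\phi^j_{m,x}(\xi)$ instead of $\phi^J_{m,x}(\xi)$.
These means lie in $[1/2,3/4]$ and differ by at most $2b^{-2j-2}$.
So the relative entropy of one check is at most $b^{4j+1}\cdot\frac{16}3(2b^{-2j-2})^2\le22b^{-3}$.
By the chain rule and Pinsker's inequality, the law of the whole interaction changes by at most $\sqrt{11/(256b)}$ in total variation.

Second, condition the draws of each check on their frequency differing from $\phi^j_{m,x}(\xi)$ by less than $b^{-2j}/2$.
By Hoeffding's inequality, this costs at most $2e^{-b/2}$ in total variation per check.
Since $b\ge1024$, the two steps together cost less than $0.01$, for every $\xi$.

Consider the ideal interaction.
By induction along the checks, a check $(j,x)$ reached by $\pi_{\xi'}$ passes exactly when $\xi'_{m,x,j}=\xi_{m,x,j}$.
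In particular, $\pi_\xi$ always plays \texttt{finish}, so in the real LMDP it does so with probability at least $0.99$.

Call the digit $\xi_{m,x,j}$ \emph{touched} once check $(j,x)$ has been run in context $m$.
The ideal observations depend only on touched digits.
Given the past and the touched digits, the other digits are therefore independent and uniform.
The policy is fixed before the episode, so each newly touched digit ends the checks with probability $1/2$.
Hence an episode touches at most $2$ new digits in expectation.
The context of episode $k$ is uniform and independent of the past.
At the end of that episode, its context has at most $2(k-1)/M+2$ touched digits in expectation.

If $k\le\lceil MCJ/16\rceil$, this is at most $CJ/4$.
Playing \texttt{finish} requires all $CJ$ digits of the context to be touched.
By Markov's inequality, this has ideal probability at most $1/4$, and real probability at most $0.26$.
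So each such episode has expected regret at least $(0.99-0.26)/2\ge1/3$.
The other episodes have nonnegative regret, because the algorithm is proper.
For some $\xi$, therefore,
\[
\E[\Regret(K)]\ge\tfrac13\min\{K,\ MCJ/16\}.
\]
Finally, $C\ge SA/4$ and $J\ge\min\{16K,\frac15\log_bH\}$, which proves the theorem.
\end{proof}

\end{document}
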